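# Quickest Change-Point Detection for Arbitrary Quantum States: A Renewal Law Beyond Finite Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal delay for detecting a change between two known, distinct states $\rho$ and $\sigma$ on a separable Hilbert space, with no assumption on their relative entropy. At mean false alarm time $\gamma$, the optimal delay is asymptotic to $U(\log\gamma)$, where $U$ is the renewal function of the Nussbaum–Szkoła log-likelihood ratio $L$. This contains the law $\log\gamma/D(\sigma\|\rho)$. It also covers infinite relative entropy, where the delay can grow as $(\log\gamma)^\alpha$ for any $0<\alpha<1$. If $x\Pr[L>x]\to\infty$, the additive error of the formula tends to zero. Our detector uses collective measurements and unbounded quantum memory. We also prove that single-copy measurements are first-order optimal exactly when the states commute or $D(\sigma\|\rho)=\infty$. For non-commuting states with $\Pr[L>x]\sim cx^{-\alpha}$, $1/2<\alpha<1$, they cost an extra delay of order $(\log\gamma)^{2\alpha-1}$.

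## I. Introduction

In quickest change-point detection, an observer watches a stream whose statistics change at an unknown time. The observer must react soon after the change while rarely raising a false alarm. For independent classical data, Page's cumulative sum (CUSUM) algorithm [1] is asymptotically optimal [2], [3].

The quantum problem replaces the data by quantum systems whose state switches from $\rho$ to $\sigma$. Early work studied how to locate the change in a finite sequence [4], [5]. Fanizza, Hirche and Calsamiglia [6] treated the sequential problem in finite dimensions. They showed that the optimal delay at mean false alarm time $\gamma$ is asymptotic to $\log\gamma/D$, where $D=D(\sigma\|\rho)$ is the quantum relative entropy. Grootveld et al. [8] later attained this rate, still in finite dimensions, without knowing $\sigma$.

Motivated by continuous-variable systems, John, Gagatsos and Bash [7] considered infinite dimensions. Their main theorem states that, if $D<\infty$, the delay
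$$\frac{\log\gamma}{(1-\epsilon)D}+O(1)\tag{1}$$
is achievable for every $\epsilon\in(0,1)$.

All three of these sequential results assume $D<\infty$. In finite dimensions little is lost, because $D=\infty$ then means that some measurement outcome is possible only after the change, and the delay stays bounded [6]. In infinite dimensions, $D$ can be infinite although $\rho$ has full support. The delay then diverges, at a rate that $D$ cannot describe. Recent general results on classical detection and testing give $o(\log\gamma)$ when the information rate is infinite [9], [10]. We know of no earlier determination of the quantum rate.

This paper removes the assumption. We give dimension-free, non-asymptotic achievability and converse bounds, and deduce one formula for the optimal delay of every pair of distinct states. We then identify the pairs for which collective measurements improve the leading term.

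Section II sets up the problem, Section III states the results, and Section IV describes the algorithms. Sections V–VIII prove the four theorems, and Section IX concludes. The Appendix contains the operator and renewal estimates.

## II. Change-Point Detection Problem

We use the model of [6], [7]. Let $\rho\ne\sigma$ be known density operators on a separable Hilbert space $\mathcal H$. Independent systems arrive one at a time. The first $\nu$ are in state $\rho$ and the rest are in state $\sigma$, with $\nu=\infty$ meaning no change.

At step $n$, a detector applies a quantum instrument to the new system and its memory. The instrument may depend on earlier outcomes and has a discrete outcome $X_n$. The record $\mathbf X^n=(X_1,\dots,X_n)$ determines whether the detector stops. Write $T\ge1$ for the stopping time, and $P_\nu,\mathbb E_\nu$ for probability and expectation. The mean false alarm time and the worst-case delay are
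$$\bar T_{\rm FA}=\mathbb E_\infty T,\qquad \bar\tau=\sup_{\nu\ge0}\ \sup_{\mathbf x^\nu}\ \mathbb E_\nu[T-\nu\mid T>\nu,\ \mathbf X^\nu=\mathbf x^\nu],$$
where only conditioning events of positive probability count.

Let $\tau^\star(\gamma)$ be the infimum of $\bar\tau$ over detectors with $\bar T_{\rm FA}\ge\gamma$. Let $\tau_1^\star(\gamma)$ be the same infimum over *single-copy* detectors. These measure each system on arrival, with an adaptively chosen POVM, and keep only classical memory.

Logarithms are natural. Unspecified constants may depend on $\rho$ and $\sigma$.

## III. Results

Write $\rho=\sum_jr_j|f_j\rangle\langle f_j|$ and $\sigma=\sum_is_i|e_i\rangle\langle e_i|$ in orthonormal bases. Following Nussbaum and Szkoła [11], draw $(i,j)$ with probability $s_i|\langle f_j|e_i\rangle|^2$ and put
$$L=\log(s_i/r_j)\in(-\infty,\infty].$$
The law of $L$ does not depend on the choice of eigenbases. We have $\mathbb Ee^{-L}\le1$, and $\mathbb EL=D$ also when $D=\infty$ [12]. The number $p_\infty=\Pr[L=\infty]$ is the weight of $\sigma$ on $\ker\rho$.

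Let $S_n$ be a sum of $n$ independent copies of $L$, with $S_0=0$. This is the variable $L$ of the pair $\rho^{\otimes n},\sigma^{\otimes n}$. The *renewal function*
$$U(b)=\sum_{n\ge0}\Pr[S_n\le b]\tag{2}$$
is finite by Lemma 5 in the Appendix. We also write $U$ for the measure with this distribution function.

**Theorem 1 (Achievability).** *Let $b\ge0$ and let $N\ge2U(b)$ be an integer. There is a detector with*
$$\bar T_{\rm FA}\ge\frac{e^b}{2N},\qquad \bar\tau\le U(b)+\frac{2U(b)^2}{N}.$$

The proof is in Section V. The detector tests every window of at most $N$ consecutive systems. Tests on overlapping windows need not commute, so we combine them by their join $\bigvee$, the projection onto the closed span of their ranges. Probabilities are not subadditive under joins, and we control false alarms by a larger quantity that is.

For $t\ge0$, let $\mathcal K_t(\rho)$ be the range of the spectral projection $1_{[0,t]}(\rho)$. Define the *cost* of a projection $G$ by
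$$\kappa_\rho(G)=\inf\Big\{\sum_at_a:\ \operatorname{ran}G\subseteq\overline{\operatorname{span}}\{v_a\},\ v_a\in\mathcal K_{t_a}(\rho)\Big\},$$
where the families are countable.

**Lemma 1.** *For projections $G,G_1,G_2,\dots$ and any state $\omega$:*

*(a) $\operatorname{Tr}\rho G\le\kappa_\rho(G)$.*

*(b) $\kappa_\rho(\bigvee_kG_k)\le\sum_k\kappa_\rho(G_k)$.*

*(c) $\kappa_{\omega\otimes\rho}(I\otimes G)\le\kappa_\rho(G)$.*

*(d) For each real $x$ there is a projection $\Pi_x$ with $\kappa_\rho(\Pi_x)\le e^{-x}$ and $\operatorname{Tr}\sigma\Pi_x\ge\Pr[L\ge x]$.*

The test in (d) and the Gram–Schmidt argument behind (a) are due to Li [13]; see [14] for his bound in infinite dimensions. Parts (b) and (c) let us combine such tests across times and thresholds. The lemma is proved in Appendix A.

**Theorem 2 (Optimality).** *Let $b\ge2$ and let $N\ge1$ be an integer. Every detector with $\bar T_{\rm FA}\ge N^5e^b$ satisfies*
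$$\bar\tau\ge U(b)-\frac{260\,U(b)^2}{N}.$$

A first-order converse for $D<\infty$ is stated in [7, Theorem 2]. Its proof bounds the optimal delay from below by the optimal delay within a subclass of measurements. Since the optimal delay is an infimum, that comparison holds in the opposite direction. Our proof does not use it, and the next theorem confirms the statement made in [7].

**Theorem 3 (Renewal law).** *For all states $\rho\ne\sigma$, as $b=\log\gamma\to\infty$,*
$$\tau^\star(\gamma)\sim U(b).$$
*More precisely,*
$$\tau^\star(\gamma)-U(b)=\begin{cases}O(\log b)&\text{if }D<\infty,\\ o\big(\log(1+U(b))\big)&\text{if }D=\infty,\\ o(1)&\text{if }U(x)=o(x/\log x).\end{cases}$$
*The last condition holds whenever $x\Pr[L>x]\to\infty$.*

If $D<\infty$, then $U(b)\sim b/D$, so the bound (1) follows. If $p_\infty>0$, then $U(b)\to1/p_\infty$. Heavy tails produce behavior that has no finite-dimensional counterpart.

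**Corollary 1.** *Suppose $\Pr[L>x]\sim cx^{-\alpha}$ with $c>0$. As $b=\log\gamma\to\infty$,*
$$\begin{aligned}\tau^\star(\gamma)&\sim\frac{\sin\pi\alpha}{\pi\alpha c}\,b^\alpha&&(0<\alpha<1),\\ \tau^\star(\gamma)&\sim\frac{b}{c\log b}&&(\alpha=1),\\ \tau^\star(\gamma)-\frac bD&\sim\frac{c\,b^{2-\alpha}}{(\alpha-1)(2-\alpha)D^2}&&(1<\alpha<2).\end{aligned}$$

The last line shows that one cannot set $\epsilon=0$ in (1). The corollary is proved in Appendix D.

As an example, let $\rho=\sum_{j\ge0}2^{-j-1}|j\rangle\langle j|$ be the thermal state with one photon on average. For $0<\alpha<1$, define $a_k$ by $\sum_{k\ge1}a_kz^k=1-(1-z)^\alpha$, and let $\sigma$ be the pure state $\sum_j\sqrt{a_{j+1}}|j\rangle$. Then $L=k\log2$ with probability $a_k$, a law with tail index $\alpha$. The value $U(m\log2)$ is the coefficient of $z^m$ in $(1-z)^{-1-\alpha}$, which is $m^\alpha/\Gamma(1+\alpha)+O(m^{\alpha-1})$. Theorem 3 gives
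$$\tau^\star(\gamma)=\frac{(\log_2\gamma)^\alpha}{\Gamma(1+\alpha)}+o(1).$$

Such growth also occurs at finite mean photon number. Take $\rho\propto\sum_je^{-j^2}|j\rangle\langle j|$ and a pure $\sigma$ whose photon-number tail is asymptotic to $ck^{-2\alpha}$, with $1/2<\alpha<1$. Then $\Pr[L>x]\sim cx^{-\alpha}$.

Our last result says when collective measurements are needed.

**Theorem 4 (Single-copy measurements).** *Let $\rho\ne\sigma$ and $\gamma\to\infty$.*

*(a) If $D=\infty$ or $\rho\sigma=\sigma\rho$, then $\tau_1^\star(\gamma)\sim\tau^\star(\gamma)$. One projective measurement, independent of $\gamma$, followed by CUSUM attains this.*

*(b) If $D<\infty$ and $\rho\sigma\ne\sigma\rho$, then $\liminf\tau_1^\star(\gamma)/\tau^\star(\gamma)>1$.*

*(c) If $\rho\sigma\ne\sigma\rho$ and $\Pr[L>x]\sim cx^{-\alpha}$ with $c>0$ and $1/2<\alpha<1$, then*
$$\tau_1^\star(\gamma)-\tau^\star(\gamma)=\Theta\big((\log\gamma)^{2\alpha-1}\big).$$

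## IV. The CUSUM and Projection CUSUM Algorithms

Suppose each system is measured in the same way and yields a score $W_m$ with $\mathbb E_\infty e^{W_m}\le1$. CUSUM sets $C_0=0$ and $C_m=\max(0,C_{m-1}+W_m)$, and stops once $C_m>b$, where $b\ge0$. It satisfies the standard bounds
$$\bar T_{\rm FA}\ge e^b,\qquad\bar\tau\le\sum_{n\ge0}P_0[W_1+\dots+W_n\le b].\tag{3}$$
For the first, put $R_0=0$ and $R_m=(1+R_{m-1})e^{W_m}$. Under $P_\infty$, $R_m-m$ is a supermartingale and $R_T>e^b$, so optional stopping and Fatou's lemma apply. For the second, note that $T>\nu+n$ forces $W_{\nu+1}+\dots+W_{\nu+n}\le b$.

CUSUM thus stops as soon as some window has a large score. Our detector replaces this union of events by a join of projections. Let $\Pi^{(n)}$ be the projection of Lemma 1(d) for the pair $\rho^{\otimes n},\sigma^{\otimes n}$ at $x=b$. On $\mathcal H^{\otimes m}$ define
$$F_m=\bigvee_{\substack{1\le n\le N,\ k\ge0\\ k+n\le m}}I^{\otimes k}\otimes\Pi^{(n)}\otimes I^{\otimes(m-k-n)}.\tag{4}$$

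**Algorithm 1 (Projection CUSUM, with threshold $b$ and window length $N$).** For $m=1,2,\dots$:

1. Add system $m$ to the memory.
2. Measure $\{F_m,I-F_m\}$ projectively on the $m$ stored systems.
3. On outcome $F_m$, stop and return $T=m$. Otherwise keep the projected state and continue.

## V. Proof of Achievability (Theorem 1)

*Proof of Theorem 1.* We use Algorithm 1. By (4), $F_m\otimes I\le F_{m+1}$. Hence a product of consecutive "continue" projections equals the last of them. In particular, by Lemma 1,
$$P_\infty[T\le m]=\operatorname{Tr}\rho^{\otimes m}F_m\le mNe^{-b}.$$
It follows that
$$\bar T_{\rm FA}\ge\sum_{m\ge0}(1-mNe^{-b})_+\ge\frac{e^b}{2N}.$$

Put $u_n=\Pr[S_n\le b]$, so $u_0=1$. Let $k\ge\nu$ and $1\le n\le N$. Given $T>k$, the memory is in some state $\omega$, and the next $n$ systems are in the independent state $\sigma^{\otimes n}$. Since $F_{k+n}\ge I^{\otimes k}\otimes\Pi^{(n)}$,
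$$P_\nu[T>k+n\mid T>k]=\operatorname{Tr}(\omega\otimes\sigma^{\otimes n})(I-F_{k+n})\le u_n.\tag{5}$$
This holds whatever $\omega$ is.

Choose $l\in\{1,\dots,N\}$ with $u_l\le U(b)/N\le1/2$. Iterating (5) gives $P_\nu[T>\nu+al+n\mid T>\nu]\le u_l^au_n$ for $a\ge0$ and $0\le n<l$. Only one record is compatible with $T>\nu$. Summing over $a$ and $n$ therefore gives
$$\bar\tau\le\frac{U(b)}{1-U(b)/N}\le U(b)+\frac{2U(b)^2}N.\qquad\blacksquare$$

## VI. Proof of Optimality (Theorem 2)

We need two lemmas. The first is a variant of the Nussbaum–Szkoła argument [11]. Related one-shot converses appear in [15], [16].

**Lemma 2.** *For $0\le E\le I$ on $\mathcal H^{\otimes n}$,*
$$\operatorname{Tr}\sigma^{\otimes n}(I-E)\ge\Pr[S_n\le b]-2\sqrt{e^b\operatorname{Tr}\rho^{\otimes n}E}.$$

*Proof.* It suffices to treat $n=1$. We have $\Pr[L\le b]=\sum s_i|\langle f_j|e_i\rangle|^2$, summed over pairs with $s_i\le e^br_j$. Insert $I=(I-E)+E$ and apply Minkowski's inequality. Using $s_i\le e^br_j$ in the second term gives
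$$\sqrt{\Pr[L\le b]}\le\sqrt{\operatorname{Tr}\sigma(I-E)^2}+\sqrt{e^b\operatorname{Tr}\rho E^2}.$$
Now use $E^2\le E$, $(I-E)^2\le I-E$, and $(\sqrt u-\sqrt v)_+^2\ge u-2\sqrt v$ for $u\le1$. ∎

The second lemma follows Lai [3].

**Lemma 3.** *If $\bar T_{\rm FA}\ge\gamma$ and $N\ge1$, there is $\nu$ with $P_\infty[T>\nu]>0$ and $P_\infty[T\le\nu+N\mid T>\nu]\le2N/\gamma$.*

*Proof.* Otherwise $2N/\gamma<1$ and $P_\infty[T>kN]\le(1-2N/\gamma)^k$ for all $k$. This gives $\bar T_{\rm FA}\le\gamma/2$. ∎

*Proof of Theorem 2.* Take $\nu$ from Lemma 3 with $\gamma=N^5e^b$. Given $T>\nu$, the joint state of memory and record is the same under $P_\nu$ and $P_\infty$, and it is independent of later systems. The conditional event $T\le\nu+n$ is therefore described by one operator $0\le E_n\le I$ on $\mathcal H^{\otimes n}$ under both hypotheses. For $n\le N$ we have $e^b\operatorname{Tr}\rho^{\otimes n}E_n\le2/N^4$. By Lemma 2,
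$$\bar\tau\ge\sum_{n<N}P_\nu[T>\nu+n\mid T>\nu]\ge\sum_{n<N}\Pr[S_n\le b]-\frac3N.$$
With $\eta=\eta(b)$ as in Lemma 5, the omitted terms satisfy
$$\sum_{n\ge N}\Pr[S_n\le b]\le\frac{e^{1-N\eta}}\eta\le\frac1{N\eta^2}\le\frac{256\,U(b)^2}N.$$
Since $U(b)\ge1$, the theorem follows. ∎

## VII. Proof of the Renewal Law (Theorem 3)

*Proof of Theorem 3.* Put $h=5\log N$ and $b_\pm=b\pm h$. If $b_-\ge2$ and $N\ge2U(b_+)$, Theorems 1 and 2 give
$$U(b_-)-\frac{260\,U(b_-)^2}N\le\tau^\star(e^b)\le U(b_+)+\frac{2U(b_+)^2}N.\tag{6}$$

If $p_\infty>0$, then $U(b)$ increases to $\sum_n(1-p_\infty)^n=1/p_\infty$. Taking $N=\lceil b\rceil$ in (6) gives $\tau^\star(e^b)-U(b)\to0$.

Now let $p_\infty=0$, so that $u=U(b)\to\infty$. Take $N=\lceil u^3\rceil$. By Lemma 5(a), $u=O(b)$ and
$$U(b_+)-U(b_-)\le U(2h)=O(\log u).$$
Thus $U(b_\pm)\sim u$, and (6) applies for large $b$. It yields
$$|\tau^\star(e^b)-u|\le U(b_+)-U(b_-)+O(1/u)=O(\log u).$$
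This proves the equivalence and the case $D<\infty$.

If $D=\infty$, bound the increment by Lemma 6 with $z=u^{1/5}$. Since $U(z)\ge1$, we obtain
$$|\tau^\star(e^b)-u|=O\Big(\frac{U(z)}z\log z\Big).$$
This is $o(\log u)$ by Lemma 5(c), and it is $o(1)$ if $U(z)=o(z/\log z)$. The last sentence of the theorem is also part of Lemma 5(c). ∎

## VIII. Proof of the Single-Copy Results (Theorem 4)

*Proof of Theorem 4(a).* If $p_\infty>0$, measure the projection onto $\ker\rho$ and stop when it first occurs. This is CUSUM with scores $\infty$ and $0$. It has no false alarms and its delay is $1/p_\infty$. Assume from now on that $p_\infty=0$.

If the states commute, measure in a common eigenbasis and use the log-likelihood ratio as score. By (3) the delay is at most $U(b)$.

It remains to treat $D=\infty$. With $\Pi_l$ from Lemma 1(d), put $H_0=I$ and $H_m=\bigvee_{l\ge m}\Pi_l$ for integers $m\ge1$. These projections decrease, and
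$$\operatorname{Tr}\rho H_m\le2e^{-m},\qquad\operatorname{Tr}\sigma H_m\ge\Pr[L\ge m].$$
Let $x_1=0$. For $k\ge2$, let $x_k$ be the largest integer $m\ge1$ with $\Pr[L\ge m]\ge1/k$, or $0$ if there is none. Since $L$ is finite and unbounded, $x_k\uparrow\infty$.

Measure the projections $H_{x_k}-H_{x_{k+1}}$, $k\ge1$, and call the outcome $K$. The leftover projection has probability zero under $\rho$, hence under $\sigma$, and we add it to outcome $1$. Then
$$P_\infty[K\ge k]\le2e^{-x_k},\qquad P_0[K\ge k]\ge1/k.$$
Use the nondecreasing scores $w_k=\max_{l\le k}\{x_l-\log(4l^2)\}$. They satisfy
$$\mathbb E_\infty e^{w_K}\le\sum_lP_\infty[K\ge l]\frac{e^{x_l}}{4l^2}\le1.$$
Let $K'$ have the law $\Pr[K'\ge k]=1/k$, and let $U'$ be the renewal function of $W'=w_{K'}$. By (3) and stochastic domination, CUSUM has $\bar T_{\rm FA}\ge e^b$ and $\bar\tau\le U'(b)$. By Theorem 3, it suffices to prove
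$$\limsup_{b\to\infty}U'(b)/U(b)\le1.\tag{7}$$

We have $W'\ge Y-\xi$, where $Y=x_{K'}\ge0$ and $\xi=\log(4K'^2)$. If $m\ge1$ and $t=\Pr[L\ge m]$, then $x_k\ge m$ for $k=\lfloor1/t\rfloor+1$. Hence $\Pr[Y\ge m]\ge t/(1+t)$.

Fix $\epsilon\in(0,1/2)$. For all large $m$ we get $\Pr[Y\ge m]\ge(1-\epsilon)\Pr[L\ge m]$. So $Y$ plus a suitable constant stochastically dominates $\zeta L$, where $\zeta$ is an independent Bernoulli variable of mean $1-\epsilon$. Also $\mathbb Ee^{\xi/4}<\infty$, so $\sum_n\Pr[\xi_1+\dots+\xi_n>an]<\infty$ for $a>\mathbb E\xi$. Consequently, for some $c_\epsilon>0$,
$$U'(b)\le O_\epsilon(1)+\sum_{n\ge0}\Pr[S_{B_n}\le b+c_\epsilon n],$$
where $B_n\sim\operatorname{Bin}(n,1-\epsilon)$ is independent of the walk.

Fix $A>0$. For every $k$ we have $\sum_n\Pr[B_n=k]=1/(1-\epsilon)$. The terms with $n\le AU(b)$ therefore sum to at most
$$\frac{U(b+c_\epsilon AU(b))}{1-\epsilon}\sim\frac{U(b)}{1-\epsilon}.$$
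The equivalence follows from Lemma 6 with $z=U(b)^{1/5}$ and Lemma 5(c).

For the other terms, $b\eta(b)\to\infty$ by Lemma 5(c). Markov's inequality gives, for large $b$,
$$\Pr[S_{B_n}\le b+c_\epsilon n]\le e^{1+c_\epsilon n/b}\big(1-(1-\epsilon)\eta(b)\big)^n\le e^{1-n\eta(b)/4}.$$
By Lemma 5(b), their sum over $n>AU(b)$ is at most $Ce^{-A/64}U(b)$ with an absolute constant $C$. Letting $b\to\infty$, then $A\to\infty$ and $\epsilon\to0$, proves (7). ∎

The lower bounds rest on the fact that every measurement of non-commuting states loses a definite amount of information. Put $\ell(x)=e^x/(1+e^x)$.

**Lemma 4.** *Suppose $p_\infty=0$ and $\rho\sigma\ne\sigma\rho$. There is a continuous function $\psi\ge0$, positive on a half-line $(-\infty,x_0]$, with the following property. For every discrete POVM $\{M_a\}$, the variable $Z=\log(\operatorname{Tr}\sigma M_a/\operatorname{Tr}\rho M_a)$, with $a$ drawn under $\sigma$, satisfies*
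$$\mathbb E\,\ell(x-Z)\ge\mathbb E\,\ell(x-L)+\psi(x)\quad\text{for all }x.$$

The proof is in Appendix B. In finite dimensions, strict gaps of this kind are known for measured $f$-divergences [17].

*Proof of Theorem 4(b) and the lower bound in (c).* Put $\beta=1$ in case (b) and $\beta=\alpha$ in case (c). By the renewal theorems recalled in Appendix C, there is $h_0>0$ with
$$U((x,x+h_0])=\Theta(x^{\beta-1}),\qquad U(x)=\Theta(x^\beta)\qquad(x\to\infty).\tag{8}$$
Define
$$g(x)=\int\ell(x-y)\,U(dy)=\int U(x-t)\,\ell'(t)\,dt.$$
By Lemma 5(a), $|g-U|\le C$, $g(x)\le Ce^{x/2}$ and $g(x)\le C(1+x_+)$. By (2), $\mathbb Eg(x-L)=g(x)-\ell(x)$. Integrating Lemma 4 against $U$ gives, for every measurement,
$$\mathbb Eg(x-Z)\ge g(x)-1+\delta(x),\qquad\delta(x)=1-\ell(x)+\int\psi(x-y)\,U(dy)\ge0.\tag{9}$$
The function $\psi$ has a positive minimum on $[x_0-h_0,x_0]$. By (8), the integral is therefore at least a positive multiple of $x^{\beta-1}$ for large $x$. For the remaining $x$, the term $1-\ell(x)$ is bounded away from zero. So there is $c_1\in(0,1/2)$ such that, for large $b$, $\delta(x)\ge c_1b^{\beta-1}$ for all $x\le2b$.

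Consider a single-copy detector with $\bar T_{\rm FA}\ge e^b$. We may assume $\bar\tau\le2U(b)$, since otherwise the bound we seek follows from (8). Take $N=\lceil b^2\rceil$ and $\nu$ from Lemma 3, and condition throughout on $T>\nu$. Let $Z_n$ be the log-likelihood ratio of the outcome at step $\nu+n$, and put
$$T'=\min(T-\nu,N),\qquad y_n=b-\log(2N)-Z_1-\dots-Z_n.$$
Under $P_\nu$, $e^{y_n}$ is a supermartingale up to time $T'$, so $P_\nu[n<T',\,y_n>2b]\le e^{-b}$. Summing (9) up to $T'$ yields
$$\mathbb E_\nu g(y_{T'})\ge g(y_0)-(1-c_1b^{\beta-1})\,\mathbb E_\nu T'-Ne^{-b}.\tag{10}$$

We claim that the left side is $O(1)$, uniformly over detectors. Let $\mathcal A=\{T\le\nu+N\}$. A change of measure gives
$$\mathbb E_\nu[e^{y_{T'}};\mathcal A]\le e^{y_0}P_\infty[\mathcal A]\le1.$$
Since $g(y)\le Ce^{y/2}$, the event $\mathcal A$ contributes $O(1)$. On its complement, use $g(y)\le C(1+b+e^{y-b})$, together with $P_\nu[\mathcal A^c]\le\bar\tau/N=O(1/b)$ and $\mathbb E_\nu e^{y_{T'}-b}\le1$. This proves the claim.

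Since $g(y_0)=U(b)-O(\log b)$ and $\mathbb E_\nu T'\le\bar\tau$, (10) gives
$$\bar\tau\ge(1+c_1b^{\beta-1})\big(U(b)-O(\log b)\big)\ge U(b)+c_2b^{2\beta-1}$$
for some $c_2>0$. Theorem 3 now gives both lower bounds. ∎

*Proof of the upper bound in Theorem 4(c).* We use the measurement from part (a) and show that $U'(b)\le U(b)+O(b^{2\alpha-1})$.

Let $V$ be uniform on $(0,1)$ and let $\bar F(x)=\Pr[L\ge x]$. Couple $K'=\lfloor1/V\rfloor$ with $L=\sup\{x:\bar F(x)\ge V\}$. Since $V>1/(K'+1)$, we have $L\le x_{K'+1}+1$. Hence
$$(L-W')_+\le1+x_{K'+1}-x_{K'}+\xi.$$
This has finite mean. Indeed $x_k=O(k^{1/\alpha})$ and $\alpha>1/2$, so
$$\sum_k\frac{x_{k+1}-x_k}{k(k+1)}\le\sum_{j\ge0}4^{-j}x_{2^{j+1}}<\infty.$$

Replace the steps of one walk by those of the other, one at a time, and sum over the length of the walk. Since $W'>-2$, this gives
$$U'(b)-U(b)\le\mathbb E\,(U'*U)\big((b-L,b-W']\big)\le C\sup_{y\le b+2}(U'*U)\big((y-1,y]\big).$$
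The last measure equals $\int U((y-t-1,y-t])\,U'(dt)$.

By (8) and Lemma 5(a), $U((s-1,s])$ is $O((1+s)^{\alpha-1})$ for $s\ge0$ and $O(e^{s/2})$ for $s<0$. By the strong Markov property and (7), an interval of length $h\ge1$ has $U'$-mass at most $U'(h)=O(h^\alpha)$. Also $U'(0)<\infty$. Thus the regions $t<0$ and $t>y$ contribute $O(1)$. Splitting $0\le t\le y$ according to $2^j\le1+y-t<2^{j+1}$ bounds the rest by
$$C\sum_{j\ge0:\ 2^j\le b+3}2^{j(\alpha-1)}2^{j\alpha}=O(b^{2\alpha-1}).$$
Since $\tau^\star(e^b)=U(b)+o(1)$, the proof is complete. ∎

## IX. Conclusion

For any two known, distinct states, the optimal delay is asymptotic to the renewal function of one classical random walk, evaluated at $\log\gamma$. The relative entropy is the mean step of this walk, and it determines the leading term only when it is finite. Collective measurements improve that term exactly when the relative entropy is finite and the states do not commute.

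We do not claim that the error terms in the first two cases of Theorem 3 are sharp. Algorithm 1 stores every system it receives, and we have not studied how to implement it efficiently. It would also be useful to know how much of the gain at infinite relative entropy survives when $\sigma$ is unknown.

## Appendix: Operator and Renewal Estimates

### A. The Cost of a Projection

*Proof of Lemma 1.* (a) Take finitely many vectors $v_a\in\mathcal K_{t_a}(\rho)$, order them by increasing $t_a$, and apply the Gram–Schmidt process. The spaces $\mathcal K_t(\rho)$ are nested, so a unit vector produced from $v_a$ still lies in $\mathcal K_{t_a}(\rho)$. Its $\rho$-expectation is at most $t_a$. The projection onto the span therefore has $\rho$-probability at most $\sum_at_a$. For a countable family, the projections onto the finite spans increase strongly to the projection onto the closed span, and the bound passes to the limit.

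(b) Take the union of nearly optimal families for the $G_k$.

(c) Let $\{g_k\}$ be an eigenbasis of $\omega$ with eigenvalues $\omega_k$. Then $g_k\otimes v_a\in\mathcal K_{\omega_kt_a}(\omega\otimes\rho)$, and $\sum_{k,a}\omega_kt_a=\sum_at_a$.

(d) Put $v_i=1_{[0,s_ie^{-x}]}(\rho)e_i$, and let $\Pi_x$ project onto the closed span of these vectors. Its cost is at most $\sum_is_ie^{-x}=e^{-x}$. Since $\langle v_i|e_i\rangle=\|v_i\|^2$, we have $\|\Pi_xe_i\|\ge\|v_i\|$. Thus $\operatorname{Tr}\sigma\Pi_x\ge\sum_is_i\|v_i\|^2=\Pr[L\ge x]$. ∎

### B. The Loss in a Single Measurement

*Proof of Lemma 4.* Both states live on the support of $\rho$, so we may compress every POVM to it and assume $r_j>0$ for all $j$. For $\lambda=e^x$ and $0\le X\le I$, consider the quadratic functional
$$J_\lambda(X)=\operatorname{Tr}\sigma(I-X)^2+\lambda\operatorname{Tr}\rho X^2,$$
which comes from Kosaki's variational formula [18]; see also [15]. Completing the square in each matrix element gives
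$$J_\lambda(X)=\mathbb E\,\ell(x-L)+\sum_{i,j}(s_i+\lambda r_j)\Big|\langle f_j|X|e_i\rangle-\frac{s_i\langle f_j|e_i\rangle}{s_i+\lambda r_j}\Big|^2.$$
Let $\psi(x)$ be the minimum of the last sum. It is attained, because $\{0\le X\le I\}$ is compact and the sum is lower semicontinuous in the weak operator topology. It is continuous in $x$, because $\min_XJ_\lambda(X)$ is concave in $\lambda$.

Given a POVM, put $q_a=\operatorname{Tr}\sigma M_a$ and $p_a=\operatorname{Tr}\rho M_a$. Omitting zero elements, set $t_a=q_a/(q_a+\lambda p_a)$ and $X=\sum_at_aM_a$. Kadison's inequality gives $X^2\le\sum_at_a^2M_a$ and $(I-X)^2\le\sum_a(1-t_a)^2M_a$. Hence
$$J_\lambda(X)\le\sum_a\big[q_a(1-t_a)^2+\lambda p_at_a^2\big]=\mathbb E\,\ell(x-Z),$$
which is the claimed inequality.

It remains to prove positivity. Since the states do not commute, there are $i,k$ with $s_i>s_k\ge0$ and $\rho_{ki}=\langle e_k|\rho|e_i\rangle\ne0$. If $\psi(x)=0$, a self-adjoint $X$ satisfies $Xe_m=s_m(s_m+\lambda\rho)^{-1}e_m$ when $s_m>0$, and $Xe_m=0$ when $s_m=0$. As $\lambda\to0$, these formulas give
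$$\langle e_k,Xe_i\rangle=-\frac{\lambda\rho_{ki}}{s_i}+O(\lambda^2),\qquad\langle Xe_k,e_i\rangle=\begin{cases}-\lambda\rho_{ki}/s_k+O(\lambda^2),&s_k>0,\\0,&s_k=0.\end{cases}$$
The two differ for every sufficiently small $\lambda>0$, contradicting self-adjointness. ∎

### C. Renewal Estimates

We use two known theorems on random walks.

- *Blackwell's theorem* [19, XI.9]. If $\mathbb EL=D\in(0,\infty)$, there is $h_0>0$ with $U((x,x+h_0])\to h_0/D$.
- *The strong renewal theorem* [20, Theorem 1.12 and Remark 1.15]. If $\Pr[L>x]\sim cx^{-\alpha}$ with $1/2<\alpha<1$ and $\Pr[L\le-x]=o(x^{-\alpha})$, there are $h_0,c'>0$ with $U((x,x+h_0])\sim c'x^{\alpha-1}$.

The left-tail condition holds here because $\Pr[L\le-x]\le e^{-x}$. For $b\ge2$ define
$$\eta(b)=1-\mathbb Ee^{-L/b}=1-\operatorname{Tr}\sigma^{1-1/b}\rho^{1/b}.$$
The two-sided bound on $U$ below is a version of Erickson's [21].

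**Lemma 5.**

*(a) $U(x)\le Ce^{x/2}$ for all real $x$. For all real $y$, $h\ge0$ and $z>0$,*
$$U([y,y+h])\le U(h),\qquad U([y,y+h])\le(1+h/z)\,U(z).$$
*In particular, $U(h)\le C(1+h)$.*

*(b) For $b\ge2$ and $\eta=\eta(b)$,*
$$\Pr[S_n\le b]\le e(1-\eta)^n,\qquad\Pr[S_n>b]\le8n\eta,\qquad\frac1{16\eta}\le U(b)\le\frac e\eta.$$

*(c) If $D=\infty$, then $b\eta(b)\to\infty$ and $U(b)=o(b)$. If $x\Pr[L>x]\to\infty$, then $U(b)=o(b/\log b)$.*

*Proof.* (a) We have $\eta(2)=\frac12\|\sqrt\rho-\sqrt\sigma\|_2^2>0$, and Markov's inequality gives $U(x)\le e^{x/2}/\eta(2)$. The strong Markov property at the first visit to $[y,y+h]$ gives the second bound. Covering by intervals of length $z$ gives the third.

(b) Jensen's inequality and $\eta(2)>0$ give $\eta>0$. The first bound is Markov's inequality. The function
$$\chi(s)=1-e^{-s/b}-(1-e^{-s})/b$$
is nonnegative, by concavity of $t\mapsto t^{1/b}$. For $s>b$ it is at least $1/2-1/e>1/8$. Since $\mathbb Ee^{-S_n}\le1$, we get $\mathbb E\chi(S_n)\le1-(1-\eta)^n\le n\eta$, which proves the second bound. Summing the first bound gives $U(b)\le e/\eta$. The second gives $U(b)\ge\sum_n(1-8n\eta)_+\ge1/(16\eta)$.

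(c) By convexity, the event $L<0$ contributes between $-1/b$ and $0$ to $\eta(b)$. Integration by parts therefore gives
$$b\,\eta(b)=\int_0^\infty e^{-x/b}\Pr[L>x]\,dx+O(1).\tag{11}$$
The integral tends to infinity if $D=\infty$. Its ratio to $\log b$ tends to infinity if $x\Pr[L>x]\to\infty$. Now apply (b). ∎

The next lemma bounds increments of $U$ when the mean is infinite, with no regularity assumption on the tail. Its proof uses the Bernoulli-part decomposition familiar from local limit theorems.

**Lemma 6.** *If $D=\infty$ and $p_\infty=0$, there is $C$ such that, for all $x\ge2$, $h\ge1$ and $z\ge1$,*
$$U(x+h)-U(x)\le C\Big(\frac{z^4}{U(x)}+h\,\frac{U(z)}z\Big).$$

*Proof.* Put $n=\lceil z^2\rceil$. By Lemma 5(b), the times $k<n$ contribute at most
$$\sum_{k<n}\Pr[S_k>x]\le\frac{4en^2}{U(x)}.$$
The times $k\ge n$ contribute $\mathbb E\,U((x,x+h]-S_n)$.

The variable $L$ is discrete, finite and unbounded. So it has two atoms $a<a+d$, each of mass at least some $p>0$. Generate each step as follows: with probability $2p$ choose between these atoms by a fair coin, and otherwise draw from the remaining law. Then $S_n=R+dB$. Here, given $R$ and the number $J\sim\operatorname{Bin}(n,2p)$ of coins, $B$ has the law $\pi=\operatorname{Bin}(J,1/2)$.

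Let $\mathcal I$ be a half-open interval of length $d$. Each level set $\{l:\pi(l)>t\}$ consists of consecutive integers, so the corresponding translates of $\mathcal I$ tile an interval. By Lemma 5(a),
$$\sum_l\pi(l)\,U(\mathcal I-R-dl)\le\int_0^{\max\pi}\Big(1+\frac dz\,\#\{l:\pi(l)>t\}\Big)U(z)\,dt=\Big(\max\pi+\frac dz\Big)U(z).$$
Now $\max\pi\le(J+1)^{-1/2}$ and $\mathbb E(J+1)^{-1}\le1/(2p(n+1))$, so $\mathbb E\max\pi=O(1/z)$. Hence $\mathbb E\,U(\mathcal I-S_n)\le CU(z)/z$. Cover $(x,x+h]$ by $\lceil h/d\rceil$ such intervals. ∎

### D. Power Tails

*Proof of Corollary 1.* By Theorem 3, it suffices to prove each formula with $U(b)$ in place of $\tau^\star(\gamma)$.

By (11), $\eta(b)\sim c\,\Gamma(1-\alpha)b^{-\alpha}$ for $\alpha<1$, and $\eta(b)\sim c(\log b)/b$ for $\alpha=1$. Also
$$\int e^{-y/b}\,U(dy)=\frac1{\eta(b)}.$$
By Lemma 5(a), the negative half-line contributes $O(1)$ to this integral. Karamata's Tauberian theorem [19, XIII.5] then gives $U(b)\sim1/(\Gamma(1+\alpha)\eta(b))$. The first two formulas follow, using $\Gamma(1-\alpha)\Gamma(1+\alpha)=\pi\alpha/\sin\pi\alpha$.

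For $1<\alpha<2$, let $t_b=\min\{n:S_n>b\}$ and
$$\Lambda(y)=\mathbb E(L-y)_+\sim\frac{c\,y^{1-\alpha}}{\alpha-1}.$$
The measure $U_b=\sum_n\Pr[n<t_b,\ S_n\in\cdot\,]$ has total mass $\mathbb Et_b$ and is dominated by $U$. By the strong Markov property at $t_b$, the difference $U-U_b$ has mass at most $U(0)$ on $(-\infty,b]$. Wald's identity gives $D\,\mathbb Et_b=b+\int\Lambda(b-y)\,U_b(dy)$. Therefore
$$D\,U(b)=b+\int_{[0,b]}\Lambda(b-y)\,U(dy)+O(1).$$
Since $\Lambda$ is decreasing and not integrable on $[0,\infty)$, Blackwell's theorem shows that the integral is asymptotic to $D^{-1}\int_0^b\Lambda(y)\,dy$. This gives the third formula. ∎
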